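# A Quantum Approximation Scheme for $k$-Means with Optimal Dependence on the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Jaiswal gave a quantum $(1+\varepsilon)$-approximation for the $k$-means problem that runs in time $\tilde O(2^{\tilde O(k/\varepsilon)}\,d\,\zeta^{O(1)})$ in the QRAM model. Here the input is $N$ points in $\mathbb R^d$ with aspect ratio $\zeta$. We reduce the running time to $\tilde O(\zeta+2^{\tilde O(k/\varepsilon)})$ when the origin lies in the convex hull of the data. This is polylogarithmic in both $N$ and $d$. Each center is returned as the centroid of $O(1/\varepsilon)$ data points, and writing out the coordinates adds $\tilde O(kd/\varepsilon)$. For an arbitrary origin, the time is $\tilde O(\zeta d+2^{\tilde O(k/\varepsilon)})$. The algorithm can be dequantized, with $\zeta^2$ in place of $\zeta$. We prove that both exponents of $\zeta$ are optimal. More precisely, for large datasets the quantum query complexity of the problem is $\tilde\Theta(\zeta k/\varepsilon^2)$, and the classical one is $\tilde\Theta(\zeta^2k/\varepsilon^2)$.

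## 1 Introduction

An instance of the $k$-means problem consists of an integer $k$ and points $v_1,\dots,v_N\in\mathbb R^d$, the rows of a matrix $V$. The task is to choose a set $C$ of $k$ centers minimizing
$$\Phi(V,C)=\sum_{v\in V}D(v,C)^2,\qquad D(v,C)=\min_{c\in C}\|v-c\|.$$
We write $OPT$ for the minimum, and assume $OPT>0$ and $N\ge2k$. The *aspect ratio* $\zeta$ is the largest interpoint distance divided by the smallest. The notation $\tilde O$ hides polylogarithmic factors in all parameters. In an exponent, it hides only logarithms of $k/\varepsilon$.

The main theorem of Shah and Jaiswal [SJ24, Theorem 4] is a quantum approximation scheme that works on the QRAM data structure of [KP17] and takes time $\tilde O(2^{\tilde O(k/\varepsilon)}d\,\zeta^{O(1)})$. It builds an exponentially long list of candidate solutions and estimates the cost of each from about $\zeta^4$ samples. They ask whether the dependence on such aspect-ratio parameters can be improved, and how it trades off against the size of the data. We answer both questions for $(1+\varepsilon)$-approximation. Our main result is the following.

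**Theorem 1.** *Let $0<\varepsilon<1/2$. Given QRAM access to $V$ and a number $\kappa\ge\|V\|_F/\sqrt{OPT}$, a quantum algorithm running in time*
$$\tilde O\big(\kappa+2^{\tilde O(k/\varepsilon)}\big)$$
*outputs $k$ lists of $\lceil2/\varepsilon\rceil$ row indices. With probability at least $0.99$, the centroids of the lists form a set $C$ with $\Phi(V,C)\le(1+\varepsilon)OPT$. Given sample-query access, a classical algorithm does the same in time $\tilde O(\kappa^2+2^{\tilde O(k/\varepsilon)})$.*

**The parameters $\kappa$ and $\zeta$.** Scale the smallest distance to $1$. A cluster $X$ costs at least $\frac1{2|X|}\sum_{x,y\in X}\|x-y\|^2\ge(|X|-1)/2$, so
$$OPT\ge(N-k)/2\ge N/4.\tag{1}$$
If the origin lies in the convex hull of the data, then $\|V\|_F^2\le N\zeta^2$, and we may take $\kappa=2\zeta$. This covers the convention in the quantum-inspired analysis of [SJ24], where the origin is a data point. As there, a bound on the parameter is part of the input. The parameter $\kappa$ can be much smaller than $\zeta$, since it is insensitive to a single close pair.

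The next result needs no assumption on the origin. A *row query* returns a whole row $v_i$, and may be made in superposition.

**Theorem 2.** *Suppose all interpoint distances lie in $[1,\zeta]$. A quantum algorithm finds a $(1+\varepsilon)$-approximate center set, with probability at least $0.99$, using $\tilde O(\zeta k/\varepsilon^2)$ row queries and $\tilde O(\zeta d+2^{\tilde O(k/\varepsilon)})$ time. It also suffices to make $\tilde O(\sqrt{Nk}/\varepsilon)$ quantum row queries, or $\tilde O(\zeta^2k/\varepsilon^2)$ classical ones.*

The dependence on the aspect ratio in these theorems cannot be improved.

**Theorem 3.** *There are constants $c,\varepsilon_0,\zeta_0>0$ with the following property. Let $k\ge3$, $\varepsilon\le\varepsilon_0$, $\zeta\ge\zeta_0$ and $N\ge\zeta^2k\varepsilon^{-2}\log^c(k/\varepsilon)$. Consider $N$-point datasets in dimension $O(k/\varepsilon+\log N)$ for which both the aspect ratio and $\|V\|_F/\sqrt{OPT}$ are at most $\zeta$. Finding a $(1+\varepsilon)$-approximate center set with probability $2/3$ requires*
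$$\Omega\Big(\frac{\zeta k}{\varepsilon^2\log^c(1/\varepsilon)}\Big)\text{ quantum queries,}\qquad\text{or}\qquad\Omega\Big(\frac{\zeta^2k}{\varepsilon^2\log^c(1/\varepsilon)}\Big)\text{ classical queries.}$$
*A query may be a row query or an operation of the QRAM (respectively, sample-query) data structure.*

**Aspect ratio versus data size.** When $N$ is below the threshold of Theorem 3, we can apply the theorem with a smaller $\zeta$. So, for $k,\varepsilon,\zeta$ as above and $N\ge\zeta_0^2k\varepsilon^{-2}\log^c(k/\varepsilon)$, the quantum row-query complexity is
$$\tilde\Theta\big(\min\{\zeta k/\varepsilon^2,\ \sqrt{Nk}/\varepsilon\}\big).$$

### 1.1 Comparison with Previous Work

The table lists $(1+\varepsilon)$-approximation schemes. We abbreviate $E=2^{\tilde O(k/\varepsilon)}$ and omit logarithmic factors.

| Algorithm | Model | Running time |
|---|---|---|
| [FMS07] | classical | $Nkd+E$ |
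| [XCLJ23], followed by [FMS07] | quantum | $\sqrt{Nk}\,d^{3/2}/\varepsilon+\mathrm{poly}(kd/\varepsilon)+E$ |
| [SJ24] | QRAM | $\zeta^{O(1)}\cdot d\cdot E$ |
| Theorem 1 | QRAM | $\zeta+E$ (plus $kd/\varepsilon$ for coordinates) |
| Theorem 1 | sample-query | $\zeta^2+E$ (plus $kd/\varepsilon$ for coordinates) |
| Theorem 2 | quantum, any origin | $\zeta d+E$ |

**Parameters.** For data centered at its mean, $\|V\|_F^2/OPT$ is the parameter used by Shah, Agrawal and Jaiswal [SAJ25]. They obtain a classical $O(\log k)$-approximation in time $\tilde O(\kappa^2k^2d)$ after preprocessing. Our proposal distribution is essentially theirs.

**Lower bounds.** Xue, Chen, Li and Jiang [XCLJ23] prove that $\Omega(\sqrt{Nk}\,\varepsilon^{-1/6})$ quantum queries are needed to find near-optimal centers. Their bound is not parameterized by the aspect ratio. Karthik and Minzer [KM26] give evidence that the term $E$ is needed classically. Under Almost ETH, they exclude time $2^{(k/\varepsilon)^{1-\Omega(1)}}\mathrm{poly}(N,d)$ in a wide range of parameters.

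### 1.2 Related Work

Quantum versions of Lloyd's iteration [KLLP19, CDLT23] also run in time polylogarithmic in $N$, but Lloyd's iteration has no approximation guarantee. Our proofs draw on several earlier ideas.

- The sampler follows the principle of variable-time amplitude amplification [Amb12]. Lemma 5 is an elementary substitute for uniform singular value amplification [GSLW19].
- The scheme is a form of sensitivity sampling [FL11], with radii in the style of Mettu and Plaxton [MP03].
- Lemma 3 uses chaining as in [CLS+22], perceptron covers [Zha02], and the split into matched cost and boundary gain from [CK26]. Preserving the cost of only a restricted family of solutions follows [PSS26], where the sample size is $\tilde O(k/\varepsilon^3)$.
- The lower bound breaks ties between optimal solutions by a small tilt, as in [BLL98]. It combines recording oracles [Zha19, HM23] with an adversary-type progress measure [HLS07]. The problem of distinguishing two fixed distributions is treated in [Bel19, BM26].

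## 2 Dimension-Free $D^2$-Sampling

Sample-query access provides four operations, each in time $\tilde O(1)$:

- read an entry of $V$;
- read $\|v_i\|$ or $\|V\|_F$;
- draw a coordinate $t$ of row $i$ with probability proportional to $v_i(t)^2$;
- draw a row $i$ with probability proportional to $\|v_i\|^2$.

QRAM access provides the coherent versions of these operations and their inverses. As in [SJ24], we disregard rounding in arithmetic and rotations.

Put $\sigma^2=\|V\|_F^2/N$. For a set $A$ of at most $k$ rows, with radii $s_a\ge0$, define
$$h(x)=\min_{a\in A}\big(\|x-a\|^2+s_a^2\big),\qquad H=\sum_{x\in V}h(x)\ge OPT.$$
An *$h$-sample* is a row $x$ drawn with probability $h(x)/H$. Ordinary $D^2$-sampling is the case where all radii are zero. We call $h$ *admissible* if $\|a\|^2+s_a^2\le10^5\sigma^2$ for some $a\in A$.

**Lemma 1.** *Let $h$ be admissible and $0<\xi<1$. The index of an $h$-sample can be drawn, up to total variation distance $\xi$, in quantum time $\tilde O(k\kappa/\xi)$ or in expected classical time $\tilde O(k\kappa^2/\xi^2)$.*

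A direct implementation pays the factor $\kappa$ twice. It needs $\kappa$ rounds of amplitude amplification, and each round estimates a distance to precision $1/\kappa$. We avoid this by treating each distance scale separately. Points whose distance from $A$ is a $\tau$ fraction of their norm can be recognized in time $1/\tau$. Rejection sampling at this scale needs only $\kappa\tau$ rounds. The product is $\kappa$ at every scale. Appendix A gives the details.

## 3 The Approximation Scheme

The scheme evaluates all candidate solutions on one small sample, so its exponential stage never touches the dataset. A *gap test* $(x,a,t)$ answers "near" if $\|x-a\|\le t$ and "far" if $\|x-a\|>2t$. In between, it may answer either way. We write $B(a,s)$ for a closed ball.

**Algorithm 1.**

1. *(Seeding)* Let $A$ be the output of $k$-means++. Set $s_a=\|a\|+2\sigma$ for each $a\in A$.
2. *(Radii)* Perform $O(\log^2(2k\kappa))$ rounds. In each round, draw $O(k\log(2k\kappa))$ samples from the current $h$. Halve every $s_a$ for which the test $(x,a,s_a/4)$ answers "near" on at least a $1/(4k)$ fraction of the samples $x$. After the last round, scan $A$ in order of increasing radius. Discard $a$ if the test $(a',a,4s_a)$ answers "near" for some $a'$ kept earlier.
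3. *(Sampling)* Draw $h$-samples $x_1,\dots,x_m$, and let $\hat\Phi(C)=\frac Hm\sum_iD(x_i,C)^2/h(x_i)$.
4. *(Enumeration)* Approximately minimize $\hat\Phi$ over all $k$-tuples of centroids of $\lceil2/\varepsilon\rceil$ sample points.

The common factor $H$ is not needed for the minimization.

**(Radii)** The radii ensure that points lying close to $A$ are also sampled often enough.

**Lemma 2.** *With probability at least $0.997$, the following hold. Every function $h$ used in Algorithm 1 is admissible, and every gap test $(x,a,t)$ has $\|a\|=O(\sqrt k\kappa t)$. After Step 2, with $f=H/(10^7k)$:*

1. *$OPT\le H\le O(\log2k)\cdot OPT$;*
2. *the balls $B(a,2s_a)$, $a\in A$, are pairwise disjoint;*
3. *$|V\cap B(a,s_a)|\cdot s_a^2\ge2f$ for every $a\in A$.*

**(Sampling)** Call $C$ *swap-optimal* for a cost function if replacing one of its centers by a point of $A$ never lowers that cost.

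**Lemma 3.** *Assume properties 1–3 of Lemma 2. Let $0<\theta<1/4$ and $m_0=\lceil c_1k\theta^{-2}\log^3(k/\theta)\rceil$, where $c_1$ is a large constant.*

*(a) Let $m=m_0$. With probability at least $0.997$, we have $|\hat\Phi(C)-\Phi(V,C)|=O(\theta H)$ for every set $C$ of at most $k$ centers that is swap-optimal and has cost at most $3H$ under one of these two cost functions.*

*(b) For $m=km_0$, the same holds without the requirement of swap-optimality.*

**(Enumeration)** Step 4 needs only approximate pairwise distances within the sample, so it never reads a whole row. Theorem 1 uses part (b) of Lemma 3, and Theorem 2 uses part (a). The proofs are in Appendices B–D.

## 4 A Matching Lower Bound

In the hard instance, all but an $O(1/\zeta^2)$ fraction of the rows form one uninformative cluster. The remaining rows are divided among about $k/2$ gadgets, each served by two centers. A gadget has many optimal solutions, indexed by sign vectors $u$. A small tilt of its points along a parity function favors one of them.

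The algorithm must detect the tilt in many gadgets. This takes about $\varepsilon^{-2}$ points from each, and finding one point takes about $\zeta$ quantum queries. Appendix E proves that these costs multiply.

## 5 Conclusion and Future Work

In an approximation scheme for $k$-means, the aspect ratio, the dimension and the exponential search can be paid for separately. The exponent of the aspect ratio is exactly $1$ for quantum algorithms and $2$ for quantum-inspired ones. Our tight bound counts row queries. It remains open to determine the number of single-entry accesses as a function of all four parameters $\zeta,k,\varepsilon,d$. We have not optimized the logarithmic losses in Theorem 3, which are large.

## Appendix A. Dimension-Free $D^2$-Sampling (proof of Lemma 1)

We use three facts from [BHMT02] about a circuit that succeeds with probability $p=\sin^2\phi$.

- With $O(1/\xi)$ calls, $\sqrt p$ can be estimated to within $\xi$, with probability at least $8/\pi^2$.
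- For odd $n$, amplification with $n$ calls succeeds with probability $\sin^2(n\phi)$. It preserves the distribution of the outcome conditioned on success.
- A successful outcome can be obtained with $O(1/\sqrt p)$ expected calls.

Taking medians reduces the failure probability of each estimate to any inverse polynomial in the parameters, at logarithmic cost. The procedures below magnify these errors only polynomially, so we omit them from the formulas.

**Lemma 4.** *For rows $x,y$, the distance $\|x-y\|$ can be estimated to within $\xi(\|x\|+\|y\|)$ in quantum time $\tilde O(1/\xi)$, or in classical time $\tilde O(1/\xi^2)$.*

*Proof.* Draw a coordinate $t$ with probability proportional to $x_t^2+y_t^2$. Succeed with probability $(x_t-y_t)^2/(2x_t^2+2y_t^2)$. The overall success probability is $p=\|x-y\|^2/(2\|x\|^2+2\|y\|^2)$, so it suffices to estimate $\sqrt p$. Classically, the frequency $\hat p$ in $n$ trials satisfies $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le1/n$. ∎

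**Lemma 5.** *Let a circuit succeed with probability $p$, and let $n$ be odd with $n^2p\le1/4$. With $\tilde O(n)$ calls one can succeed with probability $n^2p/3$, up to inverse polynomial error, while preserving the distribution of the outcome conditioned on success.*

*Proof.* Here $n\phi\le\pi/4$, and one amplified run succeeds with probability $y=\sin^2(n\phi)\le1/4$. The identity $\cos(2az)={}_2F_1(a,-a;\frac12;\sin^2z)$, with $a=1/n$, gives
$$n^2p=n^2\sin^2\big(\tfrac1n\arcsin\sqrt y\big)=\sum_{j\ge1}c_jy^j,\qquad c_j=-\frac{n^2(1/n)_j(-1/n)_j}{2\,(1/2)_j\,j!}\ge0,$$
where $(x)_j$ is the rising factorial. Evaluating the series at $y=1$ shows that $\sum_jc_j=n^2\sin^2(\pi/2n)<3$.

Choose $j$ with probability $c_j/3$, and fail with the remaining probability. Perform $j$ amplified runs. If all succeed, return the first outcome. Dropping the values $j>\log(1/\delta)$ changes the success probability by at most $\delta$. ∎

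*Proof of Lemma 1.* Let $b_i=2\|v_i\|^2+2\cdot10^5\sigma^2$. By admissibility, $u_i:=h(v_i)/b_i\le1$. The distribution $\pi_i\propto b_i$ is a mixture of the row-norm and uniform distributions, so it can be prepared in time $\tilde O(1)$. Our target distribution is $\pi_iu_i/\bar u$, where
$$\bar u=\sum_i\pi_iu_i=H\Big/\sum_ib_i=\Omega(\kappa^{-2}).$$

A center with $\|a\|>2\sqrt{b_i}$ cannot attain the minimum in $h(v_i)$. Applying Lemma 4 to the other centers estimates $\sqrt{u_i}$ to within any $e$ in time $\tilde O(k/e)$. We use two precisions.

*The fine estimate* $\tilde u_i\in[0,1]$ satisfies $|\sqrt{\tilde u_i}-\sqrt{u_i}|\le e:=c\xi/\kappa$. The constant $c\le1/12$ is chosen so that $c/\kappa\le\sqrt{\bar u}/100$. Then
$$\sum_i\pi_i\,|\mathbb E\tilde u_i-u_i|\le2e\sqrt{\bar u}+e^2\le\xi\bar u/40.\tag2$$

*The level-$\ell$ filter* estimates $\sqrt{u_i}$ to within $3^{-\ell}/12$, and passes $i$ if the estimate is at least $3^{-\ell}/6$. It takes time $\tilde O(k3^\ell)$. It passes $i$ when $\sqrt{u_i}\ge3^{-\ell}/4$, and rejects $i$ when $\sqrt{u_i}<3^{-\ell}/12$. By Markov's inequality, an index $i\sim\pi$ passes with probability at most $144\cdot9^\ell\bar u$.

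Call an integer $L\ge0$ *safe* if $L=0$ or $9^L\bar u\le1/600$. A safe $L$ has $3^L\le\bar u^{-1/2}=O(\kappa)$. Let $I_\ell=(9^{-\ell-1},9^{-\ell}]$ for $\ell<L$, and $I_L=[0,9^{-L}]$. For a safe $L$, a *trial* proceeds as follows.

1. Choose $\ell\in\{0,\dots,L\}$ uniformly.
2. If $\ell<L$, apply Lemma 5 with $n=3^{L-\ell}$ to the circuit that draws $i\sim\pi$ and runs the level-$\ell$ filter coherently. Safety ensures that $n^2p\le1/4$. If $\ell=L$, draw $i\sim\pi$ and continue with probability $1/3$.
3. If an index $i$ was obtained, compute a fresh $\tilde u_i$. If $\tilde u_i\in I_\ell$, output $i$ with probability $9^\ell\tilde u_i$.

A trial takes time $\tilde O(k3^L+k\kappa/\xi)=\tilde O(k\kappa/\xi)$. If $\tilde u_i$ can lie in $I_\ell$ with $\ell<L$, then $\sqrt{u_i}\ge3^{-\ell}/3-e\ge3^{-\ell}/4$, so $i$ passes that filter. Summing over $\ell$, the trial outputs $i$ with probability
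$$\frac{9^L}{3(L+1)}\,\pi_i\,\mathbb E\tilde u_i.$$
By (2), the output conditioned on success is within distance $\xi$ of the target.

It remains to choose $L$. The success probability multiplied by $3(L+1)$ equals $(1\pm\frac1{40})9^L\bar u$. For $L=0,1,\dots$, estimate this quantity to within $2\cdot10^{-5}$ using $\tilde O(1)$ trials. Stop when the estimate reaches $10^{-4}$. If we do not stop, then $9^L\bar u\le1.3\cdot10^{-4}$, so $L+1$ is safe. When we stop, a trial succeeds with probability $\Omega(1/(L+1))$, so $\tilde O(1)$ trials give a sample.

Classically, take $L=\lfloor\log_3\kappa\rfloor$, so that again $e\le3^{-L}/12$. Choose the level $\ell\le L$ with probability $\frac89\,9^{-\ell}$, and fail with the remaining probability. Draw $i\sim\pi$, run the filter if $\ell<L$, and finish with step 3. This outputs $i$ with probability $\frac89\pi_i\mathbb E\tilde u_i$, so $O(1/\bar u)$ trials are expected. The filter now costs $\tilde O(k9^\ell)$, which is $\tilde O(k)$ per trial in expectation. The fine estimate costs $\tilde O(k\kappa^2/\xi^2)$, and a trial computes it with probability $\tilde O(\bar u)$. ∎

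## Appendix B. Finding the Radii (proof of Lemma 2)

The only property of $\sigma$ used here is $\|V\|_F^2\le N\sigma^2\le\kappa^2OPT$. For $X\subseteq V$, write $h(X)=\sum_{x\in X}h(x)$.

**Seeding.** Let $U=\Phi(V,A)\ge OPT$ after Step 1. By [AV07], $\mathbb EU\le8(\ln k+2)OPT$. The first center $a_1$ is a uniformly random row. By Markov's inequality, with probability at least $0.998$ we have both $U=O(\log2k)OPT$ and $\|a_1\|\le32\sigma$. Assume this. Then every $h$ before the final scan is admissible, $U\le2050N\sigma^2$, and initially $H=O(N\sigma^2)=O(\kappa^2U)$.

**The rounds.** Let $W_a=V\cap B(a,s_a/4)$. By Chernoff bounds, with probability at least $0.999$ the following hold for every round and every $a$:

- $s_a$ is halved if $h(W_a)\ge H/(2k)$;
- $s_a$ is not halved if $h(V\cap B(a,s_a/2))\le H/(8k)$.

We claim that at all times
$$|V\cap B(a,s_a)|\,s_a^2\ge U/(700k).\tag3$$
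Initially the ball contains $B(0,2\sigma)$, which holds at least $3N/4$ points. So the left side is at least $3N\sigma^2\ge U/700$. Next, $h\le\frac54s_a^2$ on $B(a,s_a/2)$. So whenever $s_a$ is halved, $|V\cap B(a,s_a/2)|(s_a/2)^2\ge H/(40k)\ge U/(40k)$. This proves (3).

Inequality (3) gives $\sigma=O(\sqrt k\kappa s_a)$. It also gives $\|a\|=O(\sqrt k\kappa s_a)$, because if $\|a\|\ge2s_a$, the ball holds at most $4\|V\|_F^2/\|a\|^2$ points. This proves the claim about gap tests. It also shows that each radius is halved at most $J=O(\log(2k\kappa))$ times.

Consider a block of $J+1$ consecutive rounds that starts with $H=H_0$. Each $s_a$ stays unchanged in some round of the block, and in that round $h(W_a)<H_0/(2k)$. The quantity $h(W_a)$ never increases. A point outside all the sets $W_a$ has $h(x)\le17D(x,A)^2$. Hence the block ends with $H\le H_0/2+17U$. After $O(\log2\kappa)$ blocks, $H\le35U$.

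**The scan.** Two kept centers $a,a'$ are more than $4\max(s_a,s_{a'})$ apart, which gives property 2. A discarded $a$ has a kept $a'$ with $s_{a'}\le s_a$ and $\|a-a'\|\le8s_a$. Therefore
$$\|x-a'\|^2+s_{a'}^2\le2\|x-a\|^2+129s_a^2.$$
So finally $H\le129\cdot35\,U$. This gives property 1 and, together with (3), property 3. The center $a_1$ or its replacement has norm at most $304\sigma$ and radius at most $34\sigma$, so $h$ remains admissible. ∎

## Appendix C. Estimating Costs from the Sample (proof of Lemma 3)

Let $\nu$ be the counting measure on $V$. Let $\hat\nu$ put mass $H/(mh(x_i))$ on each sample $x_i$. Both measures integrate $h$ to $H$. Let $a(x)\in A$ attain the minimum in $h(x)$, and put $V_a=\{x\in V:a(x)=a\}$ and $B_a=V\cap B(a,s_a)$.

We have $h\ge s_a^2$ on $V_a$. By property 2, the same is true on $B_a$. So a sample in either set has mass at most $H/(ms_a^2)$. By Bernstein's inequality, with probability at least $1-1/(1000k)$,
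$$|\hat\nu(X)-\nu(X)|\le\theta\big(\nu(X)+f/s_a^2\big)\quad\text{for all }a\in A,\ X\in\{V_a,B_a\}.\tag4$$
On this event, both measures give $B_a$ mass at least $f/s_a^2$.

### C.1 Regular solutions

For $C=(c_1,c_2,\dots)$, let $j(y)$ be the least index of a center nearest to $y$, and let $D_a=D(a,C)$. A point $x\in V$ *involves* $j$ if $j(x)\ne j(a(x))$ and $j$ is one of these two indices. In that case, with $a=a(x)$ and $t=\sqrt{h(x)}$, the triangle inequality gives
$$\|x-c_j\|\le D_a+t,\qquad D(c_j,A)\le\|a-c_j\|\le D_a+2t.\tag5$$

Call $C$ *$W$-regular* if the following hold, with fixed and sufficiently large constants.

- **(R1)** $\sum_aD_a^2/s_a^2=O(k)$.
- **(R2)** $\sum_a\nu(V_a)D_a^2=O(H)$.
- **(R3)** There are positive integers $w_j$ with $\sum_jw_j=O(W)$, such that $D(c_j,A)^2\le w_jh(x)$ whenever $x$ involves $j$.

This class of solutions does not depend on the sample.

**Lemma 6.** *Assume (4), and let $\lambda\in\{\nu,\hat\nu\}$. If $\int D(y,C)^2d\lambda\le3H$, then $C$ is $k^2$-regular. If $C$ is also swap-optimal for this cost, then it is $k$-regular.*

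*Proof.* For $y\in B_a$ we have $D_a^2\le2s_a^2+2D(y,C)^2$. Averaging gives $D_a^2/s_a^2\le2+\frac2f\int_{B_a}D(y,C)^2d\lambda$. The balls are disjoint, so summing over $a$ gives (R1).

Integrating $D_{a(y)}^2\le2h(y)+2D(y,C)^2$ gives $\sum_a\lambda(V_a)D_a^2\le8H$. By (4) and (R1), this implies (R2). By (R1) and (5), condition (R3) holds with $w_j=O(k)$. This proves the first claim.

Now let $C$ be swap-optimal. Define
$$X_j=\{y:j(y)=j\},\qquad n_j=\lambda(X_j),\qquad E_j=\int_{X_j}\big(D(y,C)^2+h(y)\big)d\lambda.$$
Then $\sum_jE_j\le4H$ and $n_jD(c_j,A)^2\le2E_j$.

Suppose $x$ involves $j$, and let $a,t$ be as in (5). Note that $s_a\le t$. If $D_a\le4t$, then $D(c_j,A)\le6t$. Otherwise, both centers involved by $x$ lie within $1.5D_a$ of $a$, and hence within $3D_a$ of each other. Adding $a$ to $C$ saves at least
$$\lambda(B_a)\big((D_a-s_a)^2-s_a^2\big)\ge fD_a^2/(2t^2).$$
Then deleting $c_j$, and sending its points to the other involved center, costs at most $E_j+18n_jD_a^2$. By swap-optimality,
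$$fD_a^2/(2t^2)\le E_j+18n_jD_a^2.$$
Thus either $D_a^2\le4E_jt^2/f$ or $n_j\ge f/(72t^2)$. In both cases $D(c_j,A)^2\le144E_jt^2/f$. So we may take $w_j=\lceil36+144E_j/f\rceil$, and these numbers sum to $O(k)$. ∎

### C.2 Uniform convergence

Take $W=k$ in part (a) and $W=k^2$ in part (b). By Lemma 6, it suffices to bound the error over all $W$-regular $C$. For $x\in V_a$, define $g_C(x)$ by
$$D(x,C)^2=\|x-a\|^2-2\langle x-a,c_{j(a)}-a\rangle+D_a^2-g_C(x).$$
Equivalently, $g_C(x)=\|x-c_{j(a)}\|^2-D(x,C)^2\ge0$. We show that each of the four terms integrates to $O(\theta H)$ against $\hat\nu-\nu$. The argument applies Markov's inequality three times, each with failure probability $0.0005$.

**The first three terms.** The error in the first term does not depend on $C$, and its variance is at most $H^2/m$.

For the second term, let $M_a=\int_{V_a}(x-a)\,d(\hat\nu-\nu)$. Since $s_a^2\|x-a\|^2\le h(x)^2$ on $V_a$, we have $\mathbb E\sum_as_a^2\|M_a\|^2\le H^2/m$. By Cauchy–Schwarz and (R1), $\sum_aD_a\|M_a\|=O(H\sqrt{k/m})$.

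The error in the third term is $O(\theta H)$ by (4), (R1) and (R2).

**The term $g_C$.** With $a=a(x)$ and $t=\sqrt{h(x)}$, put $e_C(x)=1+D_a/t$. Then
$$g_C(x)\le(D_a+t)^2-(D_a-t)_+^2\le4h(x)e_C(x).$$
Let $Y^2=\sup_C\frac1m\sum_ie_C(x_i)^2$, which is at most $2+\frac2H\sup_C\sum_a\hat\nu(V_a)D_a^2$. On the event (4), $Y=O(1)$. By (R1), $Y=O(\sqrt k)$ always. Hence $\mathbb EY=O(1)$.

Fix the sample and a scale $\alpha\in[1/m,1]$. We assign a *signature* to each regular $C$. It records the map $a\mapsto j(a)$ and the set of indices $j$ involved by some sample point. For each such $j$, it also records:

- the integer $w_j$ and a point $a_j\in A$ nearest to $c_j$;
- the least value $t_j$ of $\sqrt{h(x_i)}$ over samples that involve $j$;
- the number $\|z_j\|^2\le w_jt_j^2$, where $z_j=c_j-a_j$, rounded down to a multiple of $\alpha t_j^2$;
- a vector $\tilde z_j$ such that $|\langle z_j-\tilde z_j,x_i-a_j\rangle|\le\alpha t_j\|x_i-a_j\|$ for all $i$.

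To construct $\tilde z_j$, start from $0$. While some $i$ violates the condition, add $\pm\alpha t_j(x_i-a_j)/\|x_i-a_j\|$, with the sign of the violating inner product. Each step lowers $\|z_j-\tilde z_j\|^2$ by at least $\alpha^2t_j^2$. So there are at most $w_j/\alpha^2$ steps, and at most $(2m+1)^{w_j/\alpha^2}$ possible results. In total, the number of signatures is $\exp(O(W\alpha^{-2}\log m))$.

Let $C$ and $C'$ have the same signature, and let $x$ be a sample point with $g_C(x)>0$. Then $x$ involves both $j_1=j(a(x))$ and $j_2=j(x)$, and
$$g_{C'}(x)\ge\|x-c'_{j_1}\|^2-\|x-c'_{j_2}\|^2.$$
For $j\in\{j_1,j_2\}$, inequality (5) gives $\|x-a_j\|\le2D_a+3t$. Expanding the squares around $a_j$,
$$\big|\|x-c_j\|^2-\|x-c_j'\|^2\big|\le4\alpha t_j\|x-a_j\|+\alpha t_j^2=O(\alpha)\,h(x)e_C(x).$$
Thus $(g_C-g_{C'})/h\le O(\alpha)e_C$ at this point. The same inequality is trivial where $g_C=0$. By symmetry, $g_C/h$ and $g_{C'}/h$ are within $O(\alpha Y)$ in the empirical $L_2$ norm.

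Symmetrization and Dudley's entropy integral, truncated at $\alpha=1/m$, now give
$$\mathbb E\sup_C\Big|\int g_C\,d(\hat\nu-\nu)\Big|=O\Big(H\cdot\mathbb EY\cdot\sqrt{W/m}\,\log^{3/2}m\Big)=O(\theta H).$$
This completes the proof of Lemma 3. ∎

## Appendix D. The Approximation Scheme (proofs of Theorems 1 and 2)

Set $t=\lceil2/\varepsilon\rceil$ and $\theta=c\varepsilon/\log(2k)$. We take the constant $c$ small enough that the terms $O(\theta H)$ below total at most $\varepsilon\,OPT/2$. Let $C^*$ be an optimal solution. It is swap-optimal and costs at most $H$. So either part of Lemma 3 gives $\hat\Phi(C^*)\le OPT+O(\theta H)$.

*Proof of Theorem 1.* Run Algorithm 1 with $m=km_0=\mathrm{poly}(k/\varepsilon)$. Draw the samples by Lemma 1, with $1/\xi$ equal to $1000$ times their total number. Except with probability $0.001$, we may then treat them as exact.

A gap test $(x,a,t')$ answers "far" at once if $\|x\|>\|a\|+t'$. Otherwise it estimates the distance to within $t'/2$. By Lemmas 2 and 4, this takes time $\tilde O(\sqrt k\kappa)$.

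We now implement Step 4. In the notation of Appendix A, an $h$-sample has $u_i\le\bar u/(1000m)$ with probability at most $1/(1000m)$. So, with probability at least $0.999$, every sample has $u_i=\Omega(1/(m\kappa^2))$, and in particular $\|x\|^2=O(m\kappa^2)h(x)$. In time $\tilde O(\kappa\,\mathrm{poly}(k/\varepsilon))$, Lemma 4 therefore provides, for all samples $x,y$:

- an estimate $\tilde h(x)\in(1\pm\theta)h(x)$;
- an estimate of $\|x-y\|$ to within $\frac\theta4\sqrt{h(x)+h(y)}$.

From the latter we get numbers $d^-(x,y)\le\|x-y\|^2\le d^+(x,y)$, both zero on the diagonal, with
$$d^+(x,y)-d^-(x,y)\le\theta\big(\|x-y\|^2+h(x)+h(y)\big).$$
For a list $S$ of $t$ samples with centroid $\mu(S)$, let
$$Q(x,S)=\frac1t\sum_{y\in S}d^+(x,y)-\frac1{2t^2}\sum_{y,y'\in S}d^-(y,y').$$
With exact squared distances, this expression equals $\|x-\mu(S)\|^2$. Hence $Q(x,S)\ge\|x-\mu(S)\|^2$. We output the lists $S_1,\dots,S_k$ that minimize $\sum_i\min_jQ(x_i,S_j)/\tilde h(x_i)$. There are $m^{kt}=2^{\tilde O(k/\varepsilon)}$ choices.

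To bound this minimum, take a cluster $X$ of an optimal solution for $\hat\nu$, and let $\Delta$ be its cost. Draw the elements of $S$ independently from $\hat\nu$ restricted to $X$ and normalized. The variance identity of [IKI94] gives $\mathbb E\int_X\|x-\mu(S)\|^2d\hat\nu=(1+1/t)\Delta$. Using $Q$ in place of the squared distance adds at most $3\theta(\Delta+\int_Xh\,d\hat\nu)$ in expectation. Summing over clusters, the centroids $C$ of the output satisfy
$$\hat\Phi(C)\le(1+1/t)OPT+O(\theta H)\le3H.\tag6$$
By Lemma 3(b), $\Phi(V,C)\le(1+\varepsilon)OPT$.

We abort any run that exceeds its time bound by a large constant factor. All failure probabilities together are below $0.01$. The running time is $\tilde O(\kappa\,\mathrm{poly}(k/\varepsilon)+2^{\tilde O(k/\varepsilon)})$. If $k/\varepsilon\le\log_2\kappa$, the first term is $\tilde O(\kappa)$. Otherwise $\kappa<2^{k/\varepsilon}$, and the second term absorbs it. The classical versions of Lemmas 1 and 4 give the same bound with $\kappa^2$. ∎

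*Proof of Theorem 2.* Subtract $v_1$ from every queried row. By (1), Lemma 2 applies with $\sigma=\zeta$ and $\kappa=2\zeta$. Run Algorithm 1 with $m=m_0$, reading each sampled row in full, so that all distances are exact.

Step 4 gives a solution $C'$ satisfying (6). Output the subset $C\subseteq C'\cup A$ of size at most $k$ that minimizes $\hat\Phi$. There are at most $4^k$ subsets to try. The set $C$ is swap-optimal for $\hat\Phi$ and also satisfies (6). By Lemma 3(a), it is a $(1+\varepsilon)$-approximation.

The algorithm draws $\tilde O(k/\varepsilon^2)$ samples. Every admissible $h$ is $O(\zeta^2)$ on $V$ and has $H\ge N/4$. So rejection sampling from a uniformly random row succeeds with probability $\Omega(\zeta^{-2})$. A sample thus costs $O(\zeta^2)$ expected classical queries, or $O(\zeta)$ with amplitude amplification. The quantum running time is $\tilde O(\zeta d\,\mathrm{poly}(k/\varepsilon)+2^{\tilde O(k/\varepsilon)})$, which simplifies as before.

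For the bound in terms of $N$, we use [Ham22, Theorem 1]. It draws $n\le N$ independent samples from a nonnegative weight vector of length $N$ using $\tilde O(\sqrt{Nn})$ quantum queries. For $n>N$, reading every row meets the same bound. Steps 2 and 3 consist of $\tilde O(1)$ such batches.

Step 1 can be batched as well. Draw $\tilde O(k)$ $D^2$-samples with respect to the current center set $A_0$. Scan them, adding $x$ to the growing set $A$ with probability $D(x,A)^2/D(x,A_0)^2$. The accepted points follow the $k$-means++ distribution. Until the cost has halved, each scanned point is accepted with probability at least $1/2$. So, with high probability, each batch either completes the seeding or halves the cost. Hence $O(\log2\zeta)$ batches suffice, and the total is $\tilde O(\sqrt{Nk}/\varepsilon)$ queries. ∎

## Appendix E. The Lower Bound (proof of Theorem 3)

The notation in this appendix is local to it. Set
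$$K=\lfloor(k-1)/2\rfloor,\quad q=\lceil2\log_2(1/\varepsilon)\rceil,\quad\ell=2q(q+1),\quad r=2\ell,\quad M=\tbinom r\ell,$$
$$\rho=r^{-5},\qquad\beta=r^{-7},\qquad\eta=\varepsilon r^{10},\qquad n_0=\lfloor\beta^2/(16q\eta^2)\rfloor.$$
For small $\varepsilon$ we have $\eta\le1/2$ and $2\le n_0\le2^q$. Consequently $M\ge2^\ell\ge n_0^{2q+2}$.

Let $Y$ be the set of vectors in $\{0,\pm1\}^r$ with exactly $\ell$ nonzero entries. For $u\in\{\pm1\}^r\cup\{0\}$, define
$$f_u(y)=-\prod_{t\in\operatorname{supp}y}u_ty_t.$$
The average of $f_u$ over $Y$ is zero. Distinct supports give orthogonal characters of $u$. So, for uniform $u\in\{\pm1\}^r$ and any function $\varphi$ on $Y$,
$$\mathbb E_u\big|\mathbb E_yf_u(y)\varphi(y)\big|^2\le\mathbb E_y|\varphi(y)|^2/M.\tag7$$

### E.1 Detecting the tilt

Let $\mathbf u=(u_1,\dots,u_K)$ have independent entries. Each is $0$ with probability $1/2$, and is otherwise uniform in $\{\pm1\}^r$. For $p\le1/K$, define a distribution on symbols by
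$$\mu_{\mathbf u}(g,y)=\frac p{|Y|}\big(1+\eta f_{u_g}(y)\big)\quad(g\in[K],\ y\in Y),\qquad\mu_{\mathbf u}(*)=1-Kp.$$
Write $\mathbb E'$ for the expectation over a uniform $g\in[K]$ and over $\mathbf u$ conditioned on $u_g\ne0$. Let $\mathbf u^0$ be $\mathbf u$ with $u_g$ replaced by $0$.

**Lemma 7.** *Let an algorithm make $T$ queries to a table of independent symbols. Let $\mathrm{TV}$ be the total variation distance between its outputs under $\mu_{\mathbf u}$ and under $\mu_{\mathbf u^0}$. A quantum algorithm satisfies*
$$\mathbb E'\,\mathrm{TV}^2=O\big(\beta+T\sqrt{p/K}/n_0\big).$$
*A classical algorithm satisfies $\mathrm{TV}^2\le Tp\eta^2$.*

*Proof.* Classically, each newly read symbol adds at most $p\eta^2$ to the relative entropy, and Pinsker's inequality gives the claim. We turn to the quantum case.

**A damped likelihood ratio.** Call a multiset $Z$ of elements of $Y$ *generic* if no nonempty collection of at most $2q$ of them has supports that sum to zero modulo $2$. Let $L_u(Z)=\prod_{y\in Z}(1+\eta f_u(y))$, and define
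$$\gamma_u(Z)=\mathbf 1[Z\text{ generic}]\cdot(1-|Z|/n_0)_+\cdot\min\{\sqrt{L_u(Z)},\,1+\beta\},$$
$$\Delta_u(Z,y)=\gamma_u(Z+y)-\gamma_u(Z)\sqrt{L_u(y)}.$$
We claim that for every $Z$, with $u\in\{\pm1\}^r$ and $y\in Y$ uniform,
$$\mathbb E_{u,y}\,\Delta_u(Z,y)^2=O(n_0^{-2}).\tag8$$

If $Z$ is not generic or $|Z|\ge n_0$, then $\Delta_u=0$. Otherwise there are two exceptional events.

- The multiset $Z+y$ is not generic. This has probability at most $n_0^{2q}/M\le n_0^{-2}$.
- We have $|\sum_{z\in Z}f_u(z)|>2\sqrt{2qn_0}$. These signs are $2q$-wise independent, so the $2q$-th moment of their sum is at most $(2qn_0)^q$. The event has probability at most $4^{-q}\le n_0^{-2}$.

Outside these events, both $L_u(Z)$ and $L_u(Z+y)$ are at most $e^{4\eta\sqrt{qn_0}}\le e^\beta\le(1+\beta)^2$. Neither value is then clipped, and $|\Delta_u|\le(1+\beta)/n_0$. Since $\Delta_u=O(1)$ always, (8) follows.

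**Recording the queries.** Purify each table entry as $|\mu\rangle=\sum_x\sqrt{\mu(x)}|x\rangle$. In a suitable basis, a query applies a phase that depends on the algorithm's registers and on the entry they address. Add a basis state $|\bot\rangle$ to each entry, on which the phase is trivial. Put $e=|\bot\rangle-|\mu\rangle$. The reflection $S=I-|e\rangle\langle e|$ exchanges $|\bot\rangle$ and $|\mu\rangle$.

Conjugate the whole computation by $S$ on every entry. This leaves the output distribution unchanged. All entries now start as $|\bot\rangle$, and a query applies $S$, the phase, and $S$ again to the addressed entry.

Let $\phi$ and $\psi$ be the current states under $\mathbf u$ and $\mathbf u^0$, respectively, and write $u=u_g$. Let $\Gamma$ be the diagonal operator that multiplies a table by $\gamma_u(Z)$, where $Z$ is the multiset of vectors $y$ in its entries of the form $(g,y)$. We track $\langle\phi|\Gamma|\psi\rangle$. It starts at $1$. It is unchanged by the phases and by the algorithm's own unitaries, since these commute with $\Gamma$.

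**The effect of one reflection.** Write $S',e'$ for the objects belonging to $\mathbf u$, and $S,e$ for those belonging to $\mathbf u^0$. A reflection changes the tracked quantity by $\langle\phi^+|\Gamma S-S'\Gamma|\psi\rangle$, where $\phi^+=S'\phi$.

Split the space into blocks $b$ by fixing the algorithm's basis state and all entries other than the addressed one. In a block, let $Z$ be the multiset formed from the fixed entries, and put $\gamma=\gamma_u(Z)$. The vectors $\xi=\gamma e'-\Gamma e$ and $\xi'=\gamma e-\Gamma e'$ are supported on the symbols $(g,y)$, where
$$\xi(g,y)=\sqrt{p/|Y|}\;\Delta_u(Z,y),\qquad\xi'(g,y)=\sqrt{L_u(y)}\,\xi(g,y)+\sqrt{p/|Y|}\;\gamma\eta f_u(y).$$
On this block,
$$\Gamma S-S'\Gamma=|\xi\rangle\langle e|-|e'\rangle\langle\xi'|.$$

Let $\Pi_g$ project onto the states whose addressed entry has the form $(g,y)$. Fix $g$ and $\mathbf u^0$, so that $\psi$ does not depend on $u$. By (7) and (8), in every block
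$$\mathbb E_u\|\xi\|^2=O(p/n_0^2),\qquad\mathbb E_u|\langle\xi',\psi_b\rangle|^2=O(p/n_0^2)\,\|\Pi_g\psi_b\|^2.$$
The absolute value of the change is at most
$$\sqrt2\sum_b\Big(\|\Pi_g\phi_b^+\|\,\|\xi\|\,\|\psi_b\|+\|\phi_b^+\|\,|\langle\xi',\psi_b\rangle|\Big).$$
By Cauchy–Schwarz, its expectation is at most
$$O(\sqrt p/n_0)\Big(\sqrt{\mathbb E'\|\Pi_g\phi^+\|^2}+\sqrt{\mathbb E'\|\Pi_g\psi\|^2}\Big).$$
For each $g$, the laws of $\mathbf u$ and $\mathbf u^0$ under $\mathbb E'$ have density at most $2$ with respect to the unconditioned law. Also $\sum_g\Pi_g\preceq I$. So both expectations under the square roots are at most $2/K$.

**Conclusion.** After all $2T$ reflections, $\mathbb E'|\langle\phi|\Gamma|\psi\rangle|\ge1-O(T\sqrt{p/K}/n_0)$. Let $P,P^0$ be the two output distributions, and let $F=\sum_o\sqrt{P(o)P^0(o)}$. The operator $\Gamma$ commutes with the output measurement, so $|\langle\phi|\Gamma|\psi\rangle|\le(1+\beta)F$. The lemma follows from $\mathrm{TV}^2\le2(1-F)$. ∎

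### E.2 The gadgets

Let $R=100\sqrt r$ and $k_0=k-2K\in\{1,2\}$. Choose $K+k_0$ vectors $o$ of norm $R$ in dimension $O(\log k)$, at pairwise distance at least $R$. Each vector is the location of a *site*, which is a weighted point set with $r$ further coordinates.

- The first $K$ sites are *gadgets*. Gadget $g$ has $2r$ *anchors* $(o_g,\pm e_t)$, $t\in[r]$, each of weight $1$. It also has a *probe* $(o_g,y)$ of weight $\rho(1+\eta f_{u_g}(y))/|Y|$ for each $y\in Y$.
- Each of the other $k_0$ sites is a single point $(o,y_0)$ of weight $2r$, for a fixed $y_0\in Y$.

Let $F_{\mathbf u}(C)$ be the weighted $k$-means cost. Then
$$F_{\mathbf u}(C)=F_{\mathbf 0}(C)-\rho\eta\sum_gG_g(C,u_g),\qquad G_g(C,u)=-\mathbb E_y\big[f_u(y)D((o_g,y),C)^2\big].\tag9$$

**Lemma 8.** *For every $\mathbf u$, the function $F_{\mathbf 0}$ has a minimizer $C_{\mathbf u}$ that contains the single-point sites and satisfies $G_g(C_{\mathbf u},u_g)\ge r^{-2}$ whenever $u_g\ne0$.*

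*Proof.* First consider one untilted gadget, and omit $o_g$. Suppose centers $c_j$ divide the anchors into nonempty parts $A_j$ with vector sums $s_j$. The anchors then cost
$$2r-\sum_j\frac{\|s_j\|^2}{|A_j|}+\sum_j|A_j|\,\Big\|c_j-\frac{s_j}{|A_j|}\Big\|^2.\tag{10}$$
Here $\|s_j\|^2$ equals $|A_j|$ minus twice the number of antipodal pairs in $A_j$. So $t$ centers cost at least $2r-t$, and one center costs at least $2r$.

Let $\Delta_2$ be the optimal cost of the gadget with two centers. The centers $\pm u/r$, for any sign vector $u$, show that $\Delta_2\le2r-2+\rho r$. By (10), a pair of centers that leaves some antipodal anchors together costs at least $2r-2+1/r>\Delta_2$. So an optimal pair separates all antipodal anchors. Its parts have sums $\pm v$ for a sign vector $v$, and by (10) its centers lie within $\sqrt\rho$ of $\pm v/r$. The gadget is invariant under sign changes of the coordinates, so every $v$ occurs for some optimal pair.

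Let $C_{\mathbf u}$ consist of the single-point sites and an optimal pair for each gadget, with $v=u_g$ when $u_g\ne0$. It costs $K\Delta_2$.

To see that this is optimal, take any $C$. For a site, let $t$ be the number of centers at distance less than $R/2$ from $(o,0)$. If the site costs less than $4r$, one of its points is within $\sqrt2$ of a center. In that case $t\ge1$, and all its points are served by these $t$ centers. By the bounds above, the cost of a site plus $1.5t$ is always at least $\Delta_2+3$ for a gadget, and at least $1.5$ for a single point. Summing over sites gives $F_{\mathbf 0}(C)\ge K\Delta_2$.

It remains to bound $G_g$. The squared distance from $y$ to $\{\pm u/r\}$ is $\ell+1/r-2|\langle y,u\rangle|/r$. For even $s$ and random signs $z_1,z_2$, we have $\mathbb E\,z_1z_2|s+z_1+z_2|=\mathbf 1[s=0]$. Since $4$ divides $\ell$, the value of $G_g$ at the centers $\pm u/r$ is therefore
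$$-\frac2r\,\mathbb E_{z\in\{\pm1\}^\ell}\Big[\prod_tz_t\cdot\Big|\sum_tz_t\Big|\Big]=\frac2r\binom{\ell-2}{\ell/2-1}2^{2-\ell}\ge\frac4{r^2}.$$
Moving the centers by $\sqrt\rho$ changes each squared distance by at most $3\sqrt{\rho r}=3r^{-2}$. ∎

### E.3 The dataset

Let $n=\lfloor N/(rK\zeta^2)\rfloor$. We first build a multiset $\bar V$ of $N$ rows.

- The *public* rows are $n$ copies of each anchor and $2rn$ copies of each single-point site. There are at most $6N/\zeta^2\le N/2$ of them.
- The other $N'$ rows are *hidden*. They are drawn independently from $\mu_{\mathbf u}$, with $p=\rho n/N'\le1/(K\zeta^2)$. The symbol $(g,y)$ stands for the probe $(o_g,y)$, and $*$ stands for the first single-point site.

**Separating the points.** Let $\tau=4R/\zeta$. There is a matrix $\Lambda$ with $N$ rows and $d'=O(k/\varepsilon+\log N)$ columns such that its rows have norm $\tau$, they are pairwise at least $\tau$ apart, and $k\|\Lambda\|_{\rm op}^2\le\varepsilon N\tau^2$. Indeed, with positive probability a random sign matrix has operator norm $O(\sqrt N+\sqrt{d'})$ and pairwise Hamming distances at least $d'/4$. Scaling it by $\tau/\sqrt{d'}$ gives $\Lambda$.

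The dataset $V$ is $\bar V$ with the columns of $\Lambda$ appended. Its rows have norm at most $2R$ and are at least $\tau$ apart. So its aspect ratio is at most $\zeta$, and by (1) so is $\|V\|_F/\sqrt{OPT}$. The row norms do not depend on the hidden symbols. Hence every query allowed in Theorem 3 can be simulated with $O(1)$ queries to the table of symbols.

**From $V$ to the weighted instance.** Let $C$ be the output of the algorithm. Form $\bar C$ by deleting the appended coordinates and projecting onto $B(0,2R)$. The appended columns contribute at least $N\tau^2-k\|\Lambda\|_{\rm op}^2$ to the cost of any partition into $k$ parts. Therefore
$$\Phi(V,C)\ge\Phi(\bar V,\bar C)+(1-\varepsilon)N\tau^2,\qquad OPT\le\Phi(\bar V,C_{\mathbf u})+N\tau^2.\tag{11}$$
Note that $N\tau^2=O(nKr^2)$ and $F_{\mathbf u}(C_{\mathbf u})=O(Kr)$.

For centers in $B(0,2R)$, each probe row costs $O(r)$. The expected number of probe rows is $\rho nK$, so there are at most $nK$ of them with probability at least $1-\rho$. For fixed centers, Bernstein's inequality shows that their total cost is within $\varepsilon nK$ of its mean, except with probability $2\exp(-\Omega(\varepsilon^2nK/r^2))$. A net of mesh $\varepsilon/r$ gives $\exp(O(k(r+\log k)\log(r/\varepsilon)))$ center sets. By the assumption on $N$, a union bound applies. Thus, with probability at least $5/6$, the deviation is $O(\varepsilon nK)$ for all center sets in the ball at once.

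The cost of the public rows plus the mean cost of the probe rows is $nF_{\mathbf u}$. The rows $*$ cost nothing under $C_{\mathbf u}$. Suppose the algorithm succeeds with probability $2/3$. Then (11) shows that for every $\mathbf u$, with probability at least $1/2$,
$$F_{\mathbf u}(\bar C)\le F_{\mathbf u}(C_{\mathbf u})+O(\varepsilon Kr^2).$$
By (9) and Lemma 8, this inequality implies
$$\sum_gG_g(\bar C,u_g)\ge r^{-2}\,|\{g:u_g\ne0\}|-O(Kr^{-3}).$$
Averaging over $\mathbf u$ gives $\mathbb E'|G_g(\bar C,u_g)|\ge r^{-2}/4$ for small $\varepsilon$.

**Conclusion.** Now run the algorithm under $\mathbf u^0$ instead. Its output is then independent of $u_g$, so (7) gives $\mathbb E'|G_g(\bar C,u_g)|=O(r/\sqrt M)$. Since $|G_g|=O(r)$, the two bounds force $\mathbb E'\,\mathrm{TV}=\Omega(r^{-3})$.

As $\beta=r^{-7}$, Lemma 7 yields
$$T=\Omega\big(r^{-6}n_0\sqrt{K/p}\big)=\Omega(r^{-6}n_0K\zeta)$$
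for quantum algorithms, and $T=\Omega(r^{-6}K\zeta^2/\eta^2)$ for classical ones. Finally, $r=O(\log^2(1/\varepsilon))$, and both $n_0$ and $\eta^{-2}$ are at least $\varepsilon^{-2}/r^{O(1)}$. This proves Theorem 3. ∎
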